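\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\title{Derivative-free global minimization for multiple minima problems with hidden partial separability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider objectives on $\R^d$ that lie between two quadratics with curvature ratio $\kappa$ and are sums of $m$ elements, each depending on at most $r$ unknown linear forms. The elements may be multimodal or discontinuous, and their subspaces may overlap in any way. We prove that $m^{\mathcal O(1)}(2\kappa d)^{\mathcal O(r)}$ function evaluations reduce the distance to the global minimizer by a fixed factor, and that $\frac12(\kappa/9)^{r/2}$ are necessary. Thus the exponential part of the cost is governed by $r$ and not by $d$. When the quadratic lower bound holds element by element, we also locate the boundary of polynomial running time. The problem is solvable in polynomial time for $r=1$, with no independence or separation condition on the hidden directions, and for every fixed $r$ if the subspaces are known. For hidden subspaces of dimension $r=2$, it is at least as hard as learning with errors.
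\end{abstract}

\section{Introduction}
\label{s1}

Derivative-free methods see an objective only through its values, and they are often applied to problems with very many local minima. Many of them average the objective over a Gaussian cloud \cite{NS}, in the hope that the average keeps the global shape of the landscape. A basic question is which landscapes can be minimized at a cost that grows only polynomially with the dimension.

Luo, Xu and Dong \cite{LXD} approached this question through the finite-difference derivative-free descent (FD-DFD) method, for objectives enclosed between two quadratics. They reported linear convergence on a Rastrigin function in up to $500$ dimensions, with a per-iteration cost that hardly depends on the dimension. The same class serves as a model of folding funnels in \cite{LXR} and is treated by grid methods in \cite{BBG}. The costs guaranteed in these last two works are exponential in the dimension unless the two quadratics nearly coincide. For a large curvature ratio an exponential cost is unavoidable (Theorem \ref{thm:needle}), so the enclosure alone cannot account for the experiments.

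The test function of \cite{LXD} has a further property: it is a sum of one-dimensional functions, and each of them lies between two quadratics. Sums of low-dimensional elements are called partially separable \cite{GT}. Existing work on global minimization covers objectives that split into independent blocks \cite{Ozgul} or become separable after a change of coordinates \cite{FR}. We allow any number of elements on arbitrary unknown subspaces, so that no coordinate system needs to decouple the problem.

Specifically, we seek the global minimizer $x_*$ of a Borel function $f:\R^d\to\R$, and write $f_*=f(x_*)$. Norms are Euclidean. A \emph{frame} is a matrix with $d$ rows and at most $r$ orthonormal columns, where $r\leqslant d$. The first assumption is that of \cite{LXD}.

\begin{assum}\label{A1}
There are $0<l\leqslant L$ such that, for all $x\in\R^d$,
\[
f_*+\frac l2\|x-x_*\|^2\leqslant f(x)\leqslant f_*+\frac L2\|x-x_*\|^2 .
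\]
\end{assum}

\begin{assum}\label{A2}
There are frames $U_1,\dots,U_m$ and Borel functions $\phi_j$ with $|\phi_j(t)|\leqslant\frac L2\|t\|^2$ such that
\[
f(x)=f_*+\sum_{j=1}^m\phi_j\big(U_j^{\top}(x-x_*)\big).
\]
\end{assum}

\begin{assum}\label{A3}
In Assumption \ref{A2}, $\phi_j(t)\geqslant\frac{l_j}2\|t\|^2$ for some $l_j\geqslant0$ with $\sum_jl_jU_jU_j^{\top}\succeq lI_d$.
\end{assum}

Assumption \ref{A2} holds for every partially separable function whose elements have $L$-Lipschitz gradients. Indeed, one may subtract from each element its first-order Taylor polynomial at $x_*$, since the linear parts add up to zero. Assumption \ref{A3} says that the lower bound holds element by element. The test function of \cite{LXD} satisfies all three assumptions with $r=1$, $m=d$ and $L/l=65$.

An algorithm is given $d,m,r,l,L$ and can evaluate $f$, but not the individual elements. Put $\kappa=L/l$. A \emph{step} is a randomized procedure that receives a point $x$ and a radius $\Delta\geqslant\|x-x_*\|$ and returns, with probability at least $3/4$, a point within $\Delta/6$ of $x_*$. Repeated steps converge linearly (Corollary \ref{cor}). We prove the following.
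\begin{enumerate}
\item Under Assumptions \ref{A1} and \ref{A2}, there is a step with $m^{\mathcal O(1)}(2\kappa d)^{\mathcal O(r)}$ evaluations (Theorem \ref{thm:eval}). The exponential dependence on $r$ is necessary (Theorem \ref{thm:needle}).
\item Under Assumptions \ref{A1}--\ref{A3}, there is a step that runs in polynomial time if $r=1$, or if $r$ is fixed and the frames are known (Theorem \ref{thm:time}).
\item Under Assumptions \ref{A1}--\ref{A3} with $r=2$ and unknown frames, a polynomial-time step would solve the learning with errors problem of lattice cryptography (Theorem \ref{thm:lwe}).
\end{enumerate}

The first result rests on the fact that a sum of few low-dimensional functions cannot hide a narrow well from a Gaussian sample. We derive this from Vyb\'iral's variant of the Schur product theorem \cite{Vyb}. The second combines a convex program for a lower-bound certificate, in the manner of \cite{RMB}, with a Fourier search for the directions. For separated directions such a search was given by Liu \cite{Liu}.

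Sect. \ref{s2} presents the methods and their complexity bounds, and Sect. \ref{s3} proves the two lower bounds. Sect. \ref{s4} compares the results with earlier methods, and Sect. \ref{s5} concludes.

\section{Derivative-free methods}
\label{s2}

Throughout, $\xi$ is a standard Gaussian vector of the appropriate dimension, and $F_\sigma(x)=\E F(x+\sigma\xi)$. We write $B_R$ for the ball of radius $R$ about the origin, $e_i$ for the coordinate vectors and $x^{(i)}$ for the components of $x$. The letter $C$ denotes an absolute constant that may change from line to line. The absolute integer constants $C_0,\dots,C_4$ are fixed in this order, and a constant $C$ that is used in choosing $C_i$ does not depend on $C_i$. An \emph{operation} is an arithmetic operation, a comparison, an elementary function or a uniform or Gaussian sample.

\subsection{Recovery of the Gaussian smoothing}

To describe a step, replace $f$ by $\big(f(x+\Delta\,\cdot)-f(x)\big)/(l\Delta^2)$. Then $l=1$, $L=\kappa$ and $x_*\in B_1$. With $\varphi_j(t)=\phi_j(t-U_j^{\top}x_*)$ we have
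\begin{equation}\label{eq:rep}
f(x)=f_*+\sum_{j=1}^m\varphi_j(U_j^{\top}x),\qquad |f_*|\leqslant\kappa,\qquad|\varphi_j(t)|\leqslant\kappa(1+\|t\|^2).
\end{equation}
Fix $\tau=10^{-3}$ and $\sigma^2=\tau/(\kappa d)$, and let $g=f_\sigma$. As observed in \cite{LXD}, smoothing nearly preserves the quadratic bounds. Averaging Assumption \ref{A1} gives
\begin{equation}\label{eq:g}
g(x)\geqslant f_*+\tfrac12\|x-x_*\|^2,\qquad g(x_*)\leqslant f_*+\tau/2 .
\end{equation}
We shall recover $g$ uniformly on $B_1$. The first lemma bounds a point value by a Gaussian mean square, with a constant that does not depend on the frequencies. Its matrix step is the inequality of \cite{Vyb}, and we include the short proof.

\begin{lemma}\label{lem:point}
Let $Q$ be a polynomial of degree at most two on $\R^d$, and let
\begin{equation}\label{eq:p}
p(x)=Q(x)+\sum_{i=1}^Mc_i\cos\big(\ip{\omega_i}{x}+\theta_i\big).
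\end{equation}
Then $p(u)^2\leqslant(2M+2d+1)\,\E\,p(u+\xi)^2$ for every $u\in\R^d$.
\end{lemma}

\begin{proof}
The form \eqref{eq:p} is preserved by translations, so let $u=0$. Consider first an exponential sum $p(x)=\sum_{i=1}^nc_ie^{\mathrm i\ip{\omega_i}{x}}$ with complex coefficients. The matrix with entries $e^{-\|\omega_i-\omega_j\|^2/4}$ is positive semidefinite with unit diagonal, so it is the Gram matrix of unit vectors $v_1,\dots,v_n\in\R^n$. For $S=\sum_ic_iv_iv_i^{\top}$,
\[
\operatorname{tr}S=p(0),\qquad
\|S\|_F^2=\sum_{i,j}c_i\bar c_j\,e^{-\|\omega_i-\omega_j\|^2/2}=\E|p(\xi)|^2 .
\]
Hence $|p(0)|^2\leqslant n\,\E|p(\xi)|^2$ by the Cauchy--Schwarz inequality.

In suitable orthonormal coordinates, $Q=c+\sum_{i=1}^d(\alpha_it_i^2+\beta_it_i)$. Replace $t_i$ by $\sin(ht_i)/h$ and $t_i^2$ by $2(1-\cos ht_i)/h^2$. This turns \eqref{eq:p} into an exponential sum with at most $2M+2d+1$ terms. Let $h\to0$ and use dominated convergence.
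\end{proof}

For an integer $M>d$, let $\mathcal P_M$ be the set of functions \eqref{eq:p} in which all $|c_i|$, all $\|\omega_i\|$ and the absolute values of all coefficients of $Q$ are at most $M$. For a parameter $\Lambda\geqslant1$, put
\[
R=\sqrt d+\sqrt{2\Lambda},\qquad H=2\kappa d\Lambda,\qquad\delta=\frac{\tau}{20\sqrt M}.
\]
We use the standard bound $\PP(\|\xi\|\geqslant\sqrt d+t)\leqslant e^{-t^2/2}$, valid in dimension at most $d$.

\begin{lemma}\label{lem:trig}
For each $s\leqslant r$ there is an explicit set $\Omega_s\subset\R^s$ of at most $H^{C_0r}$ frequencies, of norm at most $H^{C_0}$, with the following property. If $\varphi:\R^s\to\R$ is Borel and $|\varphi(t)|\leqslant\kappa(1+\|t\|^2)$, then some
\begin{equation}\label{eq:T}
T(t)=\sum_{\omega\in\Omega_s}\big(\alpha_\omega\cos\ip{\omega}{t}+\beta_\omega\sin\ip{\omega}{t}\big)
\end{equation}
with $|\alpha_\omega|,|\beta_\omega|\leqslant H^{C_0}$ satisfies $|\varphi_\sigma(t)-T(t)|\leqslant H^{C_0r}e^{-\Lambda}$ for $\|t\|\leqslant R$.
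\end{lemma}

\begin{proof}
Let $\tilde\varphi$ be the periodic extension of the restriction of $\varphi$ to $[-2R,2R)^s$. It is bounded by $H^C$. For $\|t\|\leqslant R$, the two functions agree at $t+\sigma\xi$ unless $\|\xi\|\geqslant R/\sigma\geqslant2R$, which has probability at most $e^{-4\Lambda}$. By the Cauchy--Schwarz inequality, $|\varphi_\sigma(t)-\tilde\varphi_\sigma(t)|\leqslant H^Ce^{-2\Lambda}$.

Put $b=\pi\sigma/(2R)$ and $D=\lceil2\sqrt\Lambda/b\rceil\leqslant H^C$. For $\nu\in\Z^s$, the Fourier coefficient of $\tilde\varphi_\sigma$ at the frequency $\pi\nu/(2R)$ has modulus at most $H^Ce^{-b^2\|\nu\|^2/2}$. Moreover,
\[
\sum_{\|\nu\|_\infty>D}e^{-b^2\|\nu\|^2/2}\leqslant e^{-b^2D^2/4}\Big(\sum_{n\in\Z}e^{-b^2n^2/4}\Big)^s\leqslant e^{-\Lambda}(1+2\sqrt\pi/b)^s .
\]
Take $\Omega_s=\frac{\pi}{2R}\{-D,\dots,D\}^s$, and let $T$ be the truncated Fourier series.
\end{proof}

\begin{lemma}\label{lem:norming}
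Suppose that $\Lambda\geqslant C_1\log M$ and $R\leqslant M$. Draw $M^{C_1}$ independent standard Gaussian points in $\R^d$, and let $Y$ consist of those in $B_R$. With probability at least $0.95$, every $p\in\mathcal P_M$ with $|p|\leqslant\delta$ on $Y$ satisfies $|p|\leqslant\tau$ on $B_1$.
\end{lemma}

\begin{proof}
The class $\mathcal P_M$ has at most $M^C$ parameters, each of size at most $M^C$, and the values on $B_R$ are $M^C$-Lipschitz in them. So it contains a $\delta$-net $\mathcal N$ for the uniform norm on $B_R$ with $\log|\mathcal N|\leqslant M^C$.

Let $\tilde p\in\mathcal N$ satisfy $|\tilde p(u)|\geqslant\tau/2$ for some $u\in B_1$, and put $A=\{|\tilde p|>2\delta\}$. Lemma \ref{lem:point} gives $\E\,\tilde p(u+\xi)^2\geqslant\tau^2/(16M)=25\delta^2$. Therefore
\[
21\delta^2\leqslant\big(\E\,\tilde p(u+\xi)^4\big)^{1/2}\,\PP(u+\xi\in A)^{1/2}\leqslant M^C\,\PP(u+\xi\in A)^{1/2}.
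\]
The density of $u+\xi$ relative to $\xi$ has second moment $e^{\|u\|^2}\leqslant e$, so $\PP(u+\xi\in A)^2\leqslant e\,\PP(\xi\in A)$. It follows that $\PP(\xi\in A)\geqslant2M^{-C}$. Since $\PP(\xi\notin B_R)\leqslant e^{-\Lambda}\leqslant M^{-C_1}$, we get $\PP(\xi\in A\cap B_R)\geqslant M^{-C}$ for large $C_1$.

By a union bound, with probability at least $0.95$ the set $Y$ meets $A$ for every such $\tilde p$. On this event, suppose that $p\in\mathcal P_M$ has $|p(u)|>\tau$ for some $u\in B_1$. Its nearest net point exceeds $2\delta$ in modulus somewhere on $Y$, and $|p|>\delta$ at that point.
\end{proof}

We now fix the parameters. Let $\mathcal T$ be the set of functions \eqref{eq:T} with $|\alpha_\omega|,|\beta_\omega|\leqslant2mH^{C_0}$. A \emph{model} is a function
\[
p(x)=Q(x)+\sum_jT_j(V_j^{\top}x)
\]
with at most $m$ arbitrary frames $V_j$, with $T_j\in\mathcal T$, and with a quadratic $Q$ whose coefficients are at most $M/2$ in modulus. Set
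\[
M=\lceil m^2H^{C_2r}\rceil,\qquad\Lambda=C_3\,r\log(2m\kappa d).
\]
For large $C_2$, the difference of two models lies in $\mathcal P_M$, and $M$ exceeds $d$, $R$, $1/\sigma$ and any prescribed absolute multiple of $m^2\kappa$. Since $\log M\leqslant C(1+\log C_3)\,r\log(2m\kappa d)$, we can then choose $C_3$ so that
\begin{equation}\label{eq:Lambda}
\Lambda\geqslant C_1\log M,\qquad mH^{C_0r}e^{-\Lambda}\leqslant\delta/16 .
\end{equation}
The inequality $(\log X)^r\leqslant r!\,X$, with $X=2m\kappa d$, shows that
\begin{equation}\label{eq:M}
M\leqslant m^C(2\kappa d)^{Cr}.
\end{equation}

For $y\in Y$, let $\hat g(y)$ be the mean of $M^C$ independent values $f(y+\sigma\xi)$, with $C$ large. A model is \emph{fitted} if $|p-\hat g|\leqslant\delta/2$ on $Y$.

\begin{theorem}[Uniform recovery]\label{thm:rec}
Let $f$ have the form \eqref{eq:rep}. Then some model is within $\delta/16$ of $g$ on $B_R$. With probability at least $0.9$, we have $|\hat g-g|\leqslant\delta/8$ on $Y$, and every fitted model $p$ satisfies $|p-g|\leqslant2\tau$ on $B_1$.
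\end{theorem}

\begin{proof}
Each $U_j^{\top}\xi$ is standard Gaussian, so $g(x)=f_*+\sum_j(\varphi_j)_\sigma(U_j^{\top}x)$. Lemma \ref{lem:trig} and \eqref{eq:Lambda} give a model $\bar p$ within $\delta/16$ of $g$ on $B_R$.

The values $f(y+\sigma\xi)$ have second moment at most $M^C$. By Chebyshev's inequality and a union bound, $|\hat g-g|\leqslant\delta/8$ on $Y$ with probability at least $0.95$. Assume this and the event of Lemma \ref{lem:norming}. If $p$ is fitted, then $|p-\bar p|\leqslant\delta/2+\delta/8+\delta/16\leqslant\delta$ on $Y$. Hence $|p-\bar p|\leqslant\tau$ on $B_1$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:lip}
This theorem uses neither Assumption \ref{A1} nor the fact that $f_*$ is a minimum. Let $F$ be any sum of $m$ elements that are $1$-Lipschitz on unknown frames, and let $0<\epsilon<1$. Apply the theorem to $f=3\tau(F-F(0))/\epsilon$ with $\kappa=(m/\epsilon)^2$, for which $|g-f|\leqslant\tau$. This recovers $F$ within $\epsilon$ on $B_1$ from $(2md/\epsilon)^{Cr}$ nonadaptive evaluations.
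\end{remark}

\subsection{Algorithms}

If only evaluations are counted, it is enough to find any fitted model and minimize it. Both tasks are nonconvex. Under Assumption \ref{A3} they can be replaced by one convex program, once a list of at most $m$ frames $V_j$ is available.

The variables are $c\in\R$, $u\in\R^d$, a symmetric matrix $Z$ of order $d+1$ and functions $T_j\in\mathcal T$. With $\bar x=(1,x^{\top})^{\top}$, they define
\begin{equation}\label{eq:cert}
p(x)=c-\ip{u}{x}+\tfrac12\|x\|^2+\bar x^{\top}Z\bar x+\sum_jT_j(V_j^{\top}x),
\end{equation}
which is affine in the variables. Let $\Gamma_j$ be a net of the unit ball in the domain of $T_j$, so fine that every function in $\mathcal T$ changes by at most $\tau/m$ between a point and its nearest net point. At most $M^{Cr}$ points are needed. The program is
\begin{equation}\label{eq:prog}
\begin{aligned}
\text{maximize}\quad&c-\tfrac12\|u\|^2\\
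\text{subject to}\quad&|p-\hat g|\leqslant\delta/2\ \text{ on }Y,\qquad Z\succeq0,\qquad T_j\geqslant-\tau/m\ \text{ on }\Gamma_j,\\
&\text{all entries of $c$, $u$, $Z$ lie in }[-M/8,M/8].
\end{aligned}
\end{equation}
Every feasible $p$ is a fitted model. It is a parabola with vertex at $u$ plus nearly nonnegative terms, and the objective is the height of the vertex. We call Algorithm \ref{alg:CF} the certificate fitting (CF) step.

\begin{algorithm}[ht]
\caption{CF step}
\label{alg:CF}
\begin{algorithmic}[1]
\STATE Draw $Y$ and compute $\hat g(y)$ for $y\in Y$.
\STATE Take the given list of frames or, if $r=1$, compute one by Algorithm \ref{alg:dir}.
\STATE Find a feasible point of \eqref{eq:prog} whose objective is within $\tau$ of the maximum.
\STATE Return $u$.
\end{algorithmic}
\end{algorithm}

Now let $r=1$, so that the frames are unit vectors $a_j$. To find them, we sort the elements by the angle of their projection onto a random plane. Put $W=M^{C_4}$ and $J=W^{33}$. Let $A\in\R^{d\times2}$ have independent standard Gaussian entries, and set
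\[
P=A/\|A\|_F,\qquad\Sigma=\sigma^2\big(I_d-\tfrac12PP^{\top}\big)\succeq\tfrac12\sigma^2I_d,\qquad\zeta\sim\mathcal N(0,\Sigma).
\]
Angles in $\R^2$ are taken modulo $\pi$. Divide $\R/\pi\Z$ into $J$ equal arcs. For each arc $I$, choose a piecewise polynomial cutoff $\beta_I$ with six continuous derivatives, all bounded by $CJ^{12}$. It vanishes outside $I$ and equals $1$ at the points of $I$ at distance at least $\pi/J^2$ from the endpoints. For $\omega,y\in\R^2$ define
\[
\mu_I(\omega)=-\|\omega\|^6\beta_I(\arg\omega)\,e^{-\sigma^2\|\omega\|^2/4},\qquad
K_I(y)=\frac1{4\pi^2}\int_{\R^2}\mu_I(\omega)\cos\ip{\omega}{y}\,\ud\omega,
\]
and for $x\in\R^d$ define the filtered gradient
\begin{equation}\label{eq:G}
G_I(x)=\int_{\R^2}K_I(y)\,\E\big[f(x+Py+\zeta)\,\Sigma^{-1}\zeta\big]\,\ud y .
\end{equation}
It is examined on the set $X=\{te_i:\ 1\leqslant i\leqslant d,\ t\in J^{-1}\Z,\ |t|\leqslant2dW^4\}$.

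\begin{algorithm}[ht]
\caption{Direction search ($r=1$)}
\label{alg:dir}
\begin{algorithmic}[1]
\STATE Draw $A$ and start with an empty list.
\FOR{each arc $I$}
\STATE Estimate $G_I(x)$ within $W^{-21}$ for every $x\in X$.
\STATE Let $v$ be the longest estimate. If $\|v\|>W^{-21}$, add $v/\|v\|$ to the list.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analyses}

In the next three lemmas, Assumptions \ref{A1}--\ref{A3} hold. Put $\chi_j(t)=\phi_j(t)-\frac{l_j}2\|t\|^2$, so that $0\leqslant\chi_j(t)\leqslant\frac\kappa2\|t\|^2$, and let $\psi_j=(\chi_j)_\sigma$. The matrix $S=\sum_jl_jU_jU_j^{\top}$ satisfies $I_d\preceq S\preceq\kappa I_d$, and
\begin{equation}\label{eq:dec}
g(x)=f_*+\tfrac12\|x-x_*\|^2+Q_0(x)+\sum_{j=1}^m\psi_j\big(U_j^{\top}(x-x_*)\big).
\end{equation}
Here $Q_0(x)=\frac12(x-x_*)^{\top}(S-I_d)(x-x_*)+\frac{\sigma^2}2\operatorname{tr}S$ is nonnegative, with coefficients at most $C\kappa$ in modulus.

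The CF step does not need the true frames. Call a list of at most $m$ frames \emph{adequate} if, on $B_R$, the function $g$ is within $\delta/8$ of
\begin{equation}\label{eq:adequate}
f_*+\tfrac12\|x-x_*\|^2+Q_1(x)+\sum_i(\varphi'_i)_\sigma(V_{j(i)}^{\top}x).
\end{equation}
In this expression $Q_1$ is a nonnegative quadratic on $\R^d$ with coefficients at most $M/16$ in modulus. The sum has at most $m$ terms, each $V_{j(i)}$ is in the list, and $0\leqslant\varphi'_i(t)\leqslant\kappa(1+\|t\|^2)$.

\begin{lemma}\label{lem:cf}
Suppose that the list is adequate and the event of Theorem \ref{thm:rec} holds. Then line 3 of Algorithm \ref{alg:CF} takes $M^{Cr}$ operations, and $\|u-x_*\|\leqslant1/6$.
\end{lemma}

\begin{proof}
Take $u=x_*$ and $c=f_*+\frac12\|x_*\|^2$, and let $Z$ be the matrix of $Q_1$ plus $M^{-C}I_{d+1}$. Approximate each $(\varphi'_i)_\sigma$ by Lemma \ref{lem:trig}, and let $T_j$ be the sum of the approximations with $j(i)=j$. By \eqref{eq:Lambda}, the resulting $p$ is within $\delta/4$ of $g$ on $B_R$, hence within $3\delta/8$ of $\hat g$ on $Y$. Also $T_j\geqslant-\delta/16\geqslant-\tau/(2m)$ on the unit ball, because $M\geqslant m^2$.

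This point has objective $f_*$ and satisfies every constraint with slack at least $M^{-C}$. So the feasible set contains a ball of radius $M^{-C}$ and lies in a ball of radius $M^C$. The objective is concave and varies by at most $M^C$ on this set. The ellipsoid method \cite{GLS} therefore finds a feasible $\tau$-optimal point in $M^C$ iterations. Each iteration checks $M^{Cr}$ linear constraints and one semidefinite constraint.

For the computed point, $c-\frac12\|u\|^2\geqslant f_*-\tau$ and $T_j(V_j^{\top}x_*)\geqslant-2\tau/m$. Evaluating \eqref{eq:cert} at $x_*$ and using Theorem \ref{thm:rec} and \eqref{eq:g}, we obtain
\[
f_*-\tau+\tfrac12\|u-x_*\|^2-2\tau\leqslant p(x_*)\leqslant g(x_*)+2\tau\leqslant f_*+\tfrac52\tau .
\]
Thus $\|u-x_*\|^2\leqslant11\tau<1/36$.
\end{proof}

In the next two lemmas $r=1$, and $\vartheta_j=\arg(P^{\top}a_j)$. Differentiating the Gaussian density gives
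\begin{equation}\label{eq:der}
0\leqslant\psi_j(t)\leqslant\tfrac\kappa2(1+t^2),\qquad|\psi_j^{(n)}(t)|\leqslant M^C(1+t^2)\quad(n\leqslant8),
\end{equation}
where $\psi_j^{(n)}$ is the $n$-th derivative.

\begin{lemma}\label{lem:filter}
For every arc $I$,
\begin{equation}\label{eq:filter}
G_I(x)=\sum_{j=1}^m\beta_I(\vartheta_j)\,\|P^{\top}a_j\|^6\,\psi_j^{(7)}\big(\ip{a_j}{x-x_*}\big)\,a_j .
\end{equation}
All the estimates in Algorithm \ref{alg:dir} can be obtained, with probability at least $0.95$, from $J^C$ evaluations and operations.
\end{lemma}

\begin{proof}
The function $\|\omega\|^6\beta_I(\arg\omega)$ is homogeneous of degree six, so its weak derivatives up to order six are locally bounded. The derivatives of $\mu_I$ up to that order thus have $L^1$ norm at most $J^C$. Integration by parts gives
\begin{equation}\label{eq:K}
|K_I(y)|\leqslant J^C(1+\|y\|^2)^{-3}.
\end{equation}
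Let $\nu$ be the signed measure on $\R^d$ defined by $\int F\,\ud\nu=\int K_I(y)\,\E F(Py+\zeta)\,\ud y$. By \eqref{eq:K} it has a finite second absolute moment. Since $\mu_I$ is even, the Fourier transform of $\nu$ at $w\in\R^d$ is
\[
\mu_I(P^{\top}w)\,e^{-w^{\top}\Sigma w/2}=-\|P^{\top}w\|^6\,\beta_I(\arg P^{\top}w)\,e^{-\sigma^2\|w\|^2/2}.
\]
In particular $\nu$ has total mass zero. Restrict this formula to the line $\R a_j$. It shows that the image of $\nu$ under $\ip{a_j}{\cdot}$ is $\beta_I(\vartheta_j)\|P^{\top}a_j\|^6$ times the sixth derivative of the density of $\mathcal N(0,\sigma^2)$. As $(\phi_j)_\sigma-\psi_j$ is quadratic,
\[
\int f(x+v)\,\ud\nu(v)=\sum_j\beta_I(\vartheta_j)\,\|P^{\top}a_j\|^6\,\psi_j^{(6)}\big(\ip{a_j}{x-x_*}\big).
\]
The expectation in \eqref{eq:G} is the gradient of $\E f(x+Py+\zeta)$, and its norm is at most $M^C(1+\|x\|^2+\|y\|^2)$. So we may differentiate under the integral, which proves \eqref{eq:filter}.

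For $x\in X$, restricting \eqref{eq:G} to $\|y\|\leqslant D$ changes it by at most $J^CD^{-2}$. Choose for $D$ a fixed power of $J$ that makes this at most $W^{-21}/2$. Insert the definition of $K_I$, and sample $y$ uniformly from the disc, $\omega$ from $\mathcal N(0,2\sigma^{-2}I_2)$ and $\zeta$ from $\mathcal N(0,\Sigma)$. One evaluation of $f$ then gives an unbiased estimate of the truncated integral with second moment at most $J^C$. Averaging, Chebyshev's inequality and a union bound over the at most $J^C$ pairs $(I,x)$ finish the proof.
\end{proof}

Directions may be arbitrarily close, and the oscillations of their elements may cancel. So the true directions cannot always be found. The next lemma shows that whatever is missed can be absorbed into $Q_1$.

\begin{lemma}\label{lem:dir}
If $C_4$ is large enough, Algorithm \ref{alg:dir} returns an adequate list with probability at least $0.9$.
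\end{lemma}

\begin{proof}
Each $A^{\top}a_j$ is standard Gaussian in $\R^2$, so $\vartheta_j$ is uniform. Let $\theta_{ij}$ be the angle between $a_i$ and $a_j$. The component of $A^{\top}a_j$ orthogonal to $A^{\top}a_i$ is $\sin\theta_{ij}$ times a standard normal variable, and its modulus is $\|A^{\top}a_j\|\,|\sin(\vartheta_i-\vartheta_j)|$. By a union bound, the following hold for all $i,j$ with probability at least $0.95$:
\[
\|P^{\top}a_j\|\geqslant M^{-C},\qquad\sin\theta_{ij}\leqslant M^C|\sin(\vartheta_i-\vartheta_j)|,
\]
and $\vartheta_j$ is at distance at least $\pi/J^2$ from all endpoints of arcs. Assume this event and that of Lemma \ref{lem:filter}. Then $\beta_I(\vartheta_j)$ is $1$ if $\vartheta_j\in I$ and $0$ otherwise. An arc that contains no $\vartheta_j$ has $G_I=0$ and adds nothing, so the list has at most $m$ members.

Fix an arc $I$ that contains some $\vartheta_j$, and let $a$ be one of the corresponding directions. Replacing $(a_j,\phi_j(t))$ by $(-a_j,\phi_j(-t))$ where necessary, we have $\|a_j-a\|\leqslant M^C/J$ whenever $\vartheta_j\in I$. Put $\Psi=\sum_{j:\vartheta_j\in I}\psi_j$. For $x\in X$, \eqref{eq:der} shows that the map $v\mapsto\|P^{\top}v\|^6\psi_j^{(7)}(\ip{v}{x-x_*})v$ is $M^CW^{12}$-Lipschitz on $B_1$. Since $J=W^{33}$, the estimate of $G_I(x)$ is within $M^CW^{-21}$ of
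\begin{equation}\label{eq:signal}
\|P^{\top}a\|^6\,\Psi^{(7)}\big(\ip{a}{x-x_*}\big)\,a .
\end{equation}

\emph{Case 1: $|\Psi^{(7)}(t_0)|>W^{-20}$ for some $|t_0|\leqslant W^4$.} Some component of $a$ has modulus at least $d^{-1/2}$, so there is $x\in X$ with $|\ip{a}{x-x_*}-t_0|\leqslant1/J$. By \eqref{eq:der}, this displacement changes $\Psi^{(7)}$ by at most $M^CW^{-25}$. For large $C_4$, the longest estimate therefore has norm at least $M^{-C}W^{-20}>W^{-21}$. By \eqref{eq:signal}, its component orthogonal to $a$ is at most $M^CW^{-21}$. So the list receives a vector $b$ with $\|\varsigma b-a\|\leqslant M^C/W$ for a sign $\varsigma$.

In \eqref{eq:dec}, replace $a_j$ by $\varsigma b$ for all $j$ with $\vartheta_j\in I$. This changes the sum by at most $M^C/W$ on $B_R$. The new terms have the form required in \eqref{eq:adequate}, with $\varphi'_j(t)=\chi_j(\varsigma(t-\ip{b}{x_*}))$.

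\emph{Case 2: $|\Psi^{(7)}|\leqslant W^{-20}$ on $[-W^4,W^4]$.} Taylor's formula and the equivalence of norms on polynomials of degree six give, on any interval $[-D,D]$,
\[
\max|\Psi'''|\leqslant C\big(D^{-3}\max|\Psi|+D^4\max|\Psi^{(7)}|\big).
\]
For $D=W^4$, the right side is at most $Cm\kappa W^{-4}$. So the quadratic Taylor polynomial of $\Psi$ at $0$ is within $\varepsilon=Cm\kappa/W$ of $\Psi$ on $[-W,W]$. Add $\varepsilon$ to it, and write the result as $\alpha_2t^2+\alpha_1t+\alpha_0$. This is nonnegative on $[-W,W]$. Its values at $0$ and $\pm W$ show that $\alpha_0\geqslant0$ and $(\alpha_2+\alpha_0/W^2)W\geqslant|\alpha_1|$. Hence
\[
q(t)=(\alpha_2+\alpha_0/W^2)\,t^2+\alpha_1t+\alpha_0
\]
is nonnegative for $|t|\geqslant W$ as well, and so on all of $\R$. It is bounded by $Cm\kappa$ on $[-1,1]$, and so are its coefficients. On $B_R$, the terms of \eqref{eq:dec} with $\vartheta_j\in I$ add up to within $M^C/W$ of $q(\ip{a}{x-x_*})$. Remove these terms and add this quadratic to $Q_0$.

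At most $m$ arcs are treated. The total error is at most $M^C/W$, which is below $\delta/8$ for large $C_4$. The final quadratic $Q_1$ is nonnegative, with coefficients at most $Cm^2\kappa\leqslant M/16$ in modulus.
\end{proof}

We can now prove the two upper bounds.

\begin{theorem}[Evaluations]\label{thm:eval}
Under Assumptions \ref{A1} and \ref{A2}, with unknown frames, there is a step that uses at most $m^C(2\kappa d)^{Cr}$ evaluations of $f$. All its evaluation points are chosen in advance.
\end{theorem}

\begin{proof}
Compute $\hat g$ on $Y$. This takes $M^C$ evaluations, and \eqref{eq:M} gives the stated count. On the event of Theorem \ref{thm:rec}, some model is fitted with room to spare. So an exhaustive search through a fine finite net of models finds a fitted model $p$. A second search finds $u\in B_1$ with $p(u)\leqslant\min_{B_1}p+\tau$. By \eqref{eq:g},
\[
f_*+\tfrac12\|u-x_*\|^2\leqslant g(u)\leqslant p(x_*)+3\tau\leqslant g(x_*)+5\tau\leqslant f_*+\tfrac{11}2\tau .
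\]
Hence $\|u-x_*\|<1/6$.
\end{proof}

\begin{theorem}[Running time]\label{thm:time}
Under Assumptions \ref{A1}--\ref{A3}, Algorithm \ref{alg:CF} is a step whose numbers of evaluations and operations are polynomial in $d$, $m$ and $\kappa$ in each of the following cases:
\begin{enumerate}
\item[(i)] $r=1$ and the directions are unknown;
\item[(ii)] $r$ is fixed, and a list of at most $m$ frames containing all the $U_j$ is given.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (ii) the list is adequate by \eqref{eq:dec}. In case (i) it is adequate with probability at least $0.9$ by Lemma \ref{lem:dir}, and it costs $M^C$ evaluations and operations by Lemma \ref{lem:filter}. The event of Theorem \ref{thm:rec} concerns all frames at once. So Lemma \ref{lem:cf} applies with probability at least $0.8$, and \eqref{eq:M} bounds the cost. A run that exceeds this cost is stopped.
\end{proof}

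Case (ii) includes sums of elements that each depend on at most $r$ unknown coordinates, such as pair potentials on an unknown graph. One lists all coordinate frames and increases $m$ to $(d+1)^r$ if necessary.

\begin{corollary}[Complexity bound]\label{cor}
Suppose that the conditions of Theorem \ref{thm:eval} or \ref{thm:time} hold and that $\|x_1-x_*\|\leqslant\Delta$. Let $0<\epsilon<\Delta^2$, $0<\alpha<1$ and $K=\lceil\log_4(\Delta^2/\epsilon)\rceil$. Then $K\lceil8\log(K/\alpha)\rceil$ steps produce, with probability at least $1-\alpha$, iterates with
\[
\|x_{k+1}-x_*\|^2\leqslant4^{-k}\Delta^2\quad(1\leqslant k\leqslant K).
\]
In particular, $\|x_{K+1}-x_*\|^2\leqslant\epsilon$.
\end{corollary}

\begin{proof}
At iteration $k$, run $n=\lceil8\log(K/\alpha)\rceil$ independent steps from $x_k$ with radius $\Delta_k=2^{1-k}\Delta$. Suppose that $\|x_k-x_*\|\leqslant\Delta_k$. By Hoeffding's inequality, more than half of the steps succeed, except with probability $e^{-n/8}\leqslant\alpha/K$. Then some output is within $\Delta_k/3$ of more than half of the outputs, and any such output is within $\Delta_k/2$ of $x_*$. Take it as $x_{k+1}$.
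\end{proof}

\section{Lower bounds}
\label{s3}

\subsection{Number of evaluations}

The following is the classical hidden-well argument \cite{NY}, adapted to the present class. For $r=d$ it concerns Assumption \ref{A1} alone.

\begin{theorem}\label{thm:needle}
Let $\kappa\geqslant9$ and $m\geqslant\lceil d/r\rceil$. Under Assumptions \ref{A1}--\ref{A3}, every step needs at least $\frac12(\kappa/9)^{r/2}$ evaluations in the worst case, even if the frames are known.
\end{theorem}

\begin{proof}
Write $x=(y,y')\in\R^r\times\R^{d-r}$ and put $\varrho=3/\sqrt\kappa\leqslant1$. For $u$ in the unit ball of $\R^r$, let
\[
f_u(x)=F_u(y)+\|y'\|^2,\qquad F_u(y)=\min\{\|y-u\|^2,\varrho^2\}\cdot\max\{1,\|y\|^2/4\}.
\]
If $\|y\|\leqslant2$, then $\|y-u\|\leqslant3$. Otherwise $1\leqslant\|y\|/2\leqslant\|y-u\|\leqslant3\|y\|/2$. In both cases $\|y-u\|^2/\kappa\leqslant F_u(y)\leqslant\|y-u\|^2$. So all three assumptions hold, with $x_*=(u,0)$.

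Choose $u$ uniformly, and start the step at $0$ with $\Delta=1$. Wherever $\|y-u\|\geqslant\varrho$, the function $f_u$ equals a function that does not depend on $u$. Run the step on that function, with $N$ evaluations. The run on $f_u$ differs from it with probability at most $N\varrho^r$, and its output is within $1/6$ of $x_*$ with probability at most $6^{-r}$. Hence $N\varrho^r\geqslant3/4-1/6>1/2$.
\end{proof}

\subsection{Running time}

Let $q$ be a prime in $[d^9,2d^9]$, and put $h=\lceil\log_2q\rceil$ and $N=2dh$. In the learning with errors (LWE) problem, one receives independent uniform vectors $w_1,\dots,w_N\in\{0,\dots,q-1\}^d$ and the residues
\[
b_j=\ip{w_j}{s}+\eta_j\pmod q ,
\]
and must find the secret $s\in\Z^d$. We assume that all components of $s$ and all integer errors $\eta_j$ are at most $d$ in modulus.

This includes, up to an exponentially small probability, the standard case in which they are rounded Gaussians with standard deviation of order $\sqrt d$. A polynomial-time algorithm for that case would give polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors \cite{Regev,ACPS}. It is widely believed that none exists.

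Append $w_{N+i}=qe_i$ and $b_{N+i}=0$ for $1\leqslant i\leqslant d$, and put $n=N+d$. Consider the Rastrigin-type function
\begin{equation}\label{eq:lwe}
f(x)=\|x\|^2+\sum_{j=1}^n\Big(1-\cos\big(\ip{w_j}{x}-2\pi b_j/q\big)\Big).
\end{equation}
Its visible terms need not have a common minimizer. We show that it has a second, hidden decomposition whose terms do.

\begin{theorem}\label{thm:lwe}
Let $d$ be large. With probability at least $1-dhq^{-d}$ over the $w_j$, the function \eqref{eq:lwe} satisfies Assumptions \ref{A1}--\ref{A3} with $r=2$, $l=1$ and $m,L\leqslant d^C$. Moreover $\|x_*\|\leqslant1$, and rounding $qx/(2\pi)$ to the nearest integer vector gives $s$ whenever $\|x-x_*\|\leqslant1/q$.

Consequently, a step for $r=2$ and unknown frames that runs in time polynomial in $d,m,\kappa$ on a randomized Turing machine would solve LWE in polynomial time.
\end{theorem}

\begin{proof}
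For functions of $z\in\R^d$, write $F\sqsubseteq G$ if $G-F$ is a sum of at most $d^C$ functions, each of which depends on at most two linear forms of $z$ and lies between $0$ and $d^C\|z\|^2$. Polynomially many such relations can be added or chained, with nonnegative weights of polynomial size. Put
\[
\sC(v)=1-\cos\ip{v}{z},\qquad\sS(v)=\sin\ip{v}{z},\qquad\Phi=\sum_{j=1}^n\sC(w_j).
\]

\emph{Sums of frequencies.} Let $v=v_1+\dots+v_k$, where $k$ and all $\|v_i\|$ are at most $d^C$. We claim that
\begin{equation}\label{eq:tele}
\sC(v)\sqsubseteq k\sum_i\sC(v_i),\qquad\pm\Big(\sS(v)-\sum_i\sS(v_i)\Big)\sqsubseteq k^2\sum_i\sC(v_i).
\end{equation}
Let $\bar v_i=v_1+\dots+v_i$. Since $\sqrt{\sC(v)}=\sqrt2\,|\sin(\ip{v}{z}/2)|$ is subadditive in $v$, the Cauchy--Schwarz inequality gives
\[
\frac{\sC(\bar v_i)}{i}\leqslant\frac{\sC(\bar v_{i-1})}{i-1}+\sC(v_i).
\]
The addition formula for the sine gives
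\[
|\sS(\bar v_i)-\sS(\bar v_{i-1})-\sS(v_i)|\leqslant\sC(\bar v_{i-1})+\sC(v_i).
\]
Each of these inequalities involves only two linear forms. Summing the first over $2\leqslant i\leqslant k$ proves the first relation in \eqref{eq:tele}. Summing the second, and applying the first relation to each $\bar v_{i-1}$, proves the other.

\emph{Binary vectors.} Call the $dh$ vectors $2^te_i$, $0\leqslant t<h$, binary. The sums of the nonempty subsets of $w_1,\dots,w_N$ are uniform and pairwise independent modulo $q$. By Chebyshev's inequality, a given residue vector is missed with probability at most $q^d/(2^N-1)\leqslant q^{-d}$. Assume from now on that no binary vector is missed.

Each binary vector is then a subset sum minus at most $N$ copies of each $qe_i$. So it is a sum of at most $n^2$ vectors $\pm w_j$, each used at most $n$ times. By \eqref{eq:tele},
\begin{equation}\label{eq:binary}
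\sC(2^te_i)\sqsubseteq n^3\Phi .
\end{equation}

\emph{Expansion at the minimizer.} Put $x^\circ=2\pi s/q$ and $\gamma=2\pi d\sqrt n/q$. Then $f(x^\circ)\leqslant\gamma^2$, and $\gamma n^7\to0$ as $d\to\infty$. Let $x_*$ be a global minimizer of $f$, and put $\theta_j=\ip{w_j}{x_*}-2\pi b_j/q$. All terms of \eqref{eq:lwe} are nonnegative and $\nabla f(x_*)=0$. Therefore
\[
\|x_*\|\leqslant\gamma,\qquad\cos\theta_j\geqslant1-\gamma^2,\qquad|\sin\theta_j|\leqslant2\gamma,\qquad\sum_j\sin\theta_j\,w_j=-2x_* .
\]
We have the identity
\begin{equation}\label{eq:expand}
f(x_*+z)-f_*=\|z\|^2+2\ip{x_*}{z}+\sum_j\cos\theta_j\,\sC(w_j)+\sum_j\sin\theta_j\,\sS(w_j).
\end{equation}
Write each $w_j$ as a sum of at most $n$ distinct binary vectors. By \eqref{eq:tele} and \eqref{eq:binary},
\[
\sum_j\sin\theta_j\,\sS(w_j)\sqsupseteq\sum_{i,t}\alpha_{i,t}\,\sS(2^te_i)-2\gamma n^7\Phi,
\qquad|\alpha_{i,t}|\leqslant2\gamma n,\qquad\sum_t2^t\alpha_{i,t}=-2x_*^{(i)}.
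\]
For $1\leqslant t<h$, put
\[
\beta_{i,t}=2^{-t}\sum_{t'\geqslant t}2^{t'}\alpha_{i,t'}=-2^{-t}\Big(2x_*^{(i)}+\sum_{t'<t}2^{t'}\alpha_{i,t'}\Big).
\]
The second expression shows that $|\beta_{i,t}|\leqslant3\gamma n$. Summation by parts gives
\[
\sum_t\alpha_{i,t}\,\sS(2^te_i)=-2x_*^{(i)}\sin z^{(i)}+\sum_{t=1}^{h-1}\beta_{i,t}\big(\sS(2^te_i)-2\sS(2^{t-1}e_i)\big).
\]
Here $\pm\big(\sS(2^te_i)-2\sS(2^{t-1}e_i)\big)\sqsubseteq2\sC(2^{t-1}e_i)\sqsubseteq2n^3\Phi$, and there are at most $n$ pairs $(i,t)$. Substitute into \eqref{eq:expand} and use $|y-\sin y|\leqslant y^2$. For large $d$ we obtain
\begin{equation}\label{eq:final}
\begin{aligned}
f(x_*+z)-f_*&\sqsupseteq(1-\gamma^2-8\gamma n^7)\,\Phi+\sum_i\Big((z^{(i)})^2+2x_*^{(i)}\big(z^{(i)}-\sin z^{(i)}\big)\Big)\\
&\sqsupseteq\tfrac12\Phi+\tfrac12\|z\|^2 .
\end{aligned}
\end{equation}
Thus $f(x_*+z)-f_*$ is the sum of the $d$ elements $\frac12(z^{(i)})^2$ and of at most $d^C$ nonnegative elements of dimension at most two, each bounded by $d^C\|z\|^2$. This proves the three assumptions.

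\emph{Recovery of the secret.} Take $z=x^\circ-x_*$ in \eqref{eq:final}. It gives $\Phi\leqslant2\gamma^2$ and $\|z\|^2\leqslant2\gamma^2$. For large $d$, it follows that $|z^{(i)}|\leqslant1/10$. By \eqref{eq:binary}, each $2^tz^{(i)}$ with $t<h$ is within $1/10$ of $2\pi\Z$. Induction on $t$ then gives $|2^tz^{(i)}|\leqslant1/10$, so $|z^{(i)}|\leqslant1/(5q)$. If $\|x-x_*\|\leqslant1/q$, every component of $qx/(2\pi)-s$ has modulus below $1/2$.

Finally, \eqref{eq:lwe} can be evaluated to any requested number of digits in polynomial time. By the proof of Corollary \ref{cor}, polynomially many steps from $x_1=0$ and $\Delta=1$ give such a point $x$.
\end{proof}

\begin{remark}
The function \eqref{eq:lwe} has smooth terms, so it also satisfies Assumptions \ref{A1} and \ref{A2} with $r=1$, known directions and $m,L\leqslant d^C$. Hence, if LWE is hard, Assumption \ref{A3} cannot be dropped from either case of Theorem \ref{thm:time}.
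\end{remark}

\section{Comparison with earlier methods}
\label{s4}

FD-DFD \cite{LXD} and the CF step both work with a Gaussian smoothing whose radius decreases geometrically. FD-DFD follows the gradient of the smoothed function. Its iterations are cheap, but for large $\kappa$ the smoothed function may still have many local minima. The CF step fits the smoothed function on the whole ball that contains $x_*$. Its iterations are far more expensive, and its guarantee holds for every $\kappa$. Under Assumption \ref{A1} alone, the grid method of \cite{BBG} uses $\mathcal O(\sqrt{\kappa d})^d$ evaluations per iteration. Theorem \ref{thm:eval} replaces the exponent $d$ by $\mathcal O(r)$, at a polynomial price in $m$.

Sums of one-dimensional elements, or ridge functions, have been studied as a recovery problem. Fornasier, Vyb\'iral and Daubechies \cite{FVD} identify linearly independent directions for smooth elements. Liu \cite{Liu} allows more directions than dimensions, provided that they are pairwise separated. Lemma \ref{lem:dir} needs neither continuity nor separation, and it keeps the nonnegativity that minimization requires. Its random sorting of frequencies into bins is an idea from sparse Fourier transforms \cite{HIKP}. Theorem \ref{thm:rec} covers every $r$ without identifying any subspace. It samples well outside the ball on which it recovers the function. This matters, because with deterministic samples inside the ball, recovery of even one Lipschitz ridge function suffers from the curse of dimensionality \cite{MUV}.

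Writing an objective as a constant plus nonnegative local terms is standard for graphical models \cite{Werner}. Fitting a nonnegative model to samples, together with a parabola whose vertex locates the minimizer, is due to Rudi, Marteau-Ferey and Bach \cite{RMB}. Their analysis uses smoothness, and its constants can be exponential in $d$. Here Lemma \ref{lem:norming} makes a polynomial sample sufficient. In Theorem \ref{thm:lwe}, the use of cosine sums follows \cite{AR}, and the binary vectors follow the lattice trapdoors of \cite{MP}. The hidden planes act as a trapdoor too: by Theorem \ref{thm:time}(ii), anyone who knows them can minimize \eqref{eq:lwe} in polynomially many operations.

\section{Conclusions}
\label{s5}

For objectives between two quadratics, partial separability with elements of fixed dimension makes the number of evaluations polynomial, even when the structure is completely hidden. If the lower bound holds element by element, the running time is also polynomial for hidden lines. For hidden planes it is not, provided that LWE is hard.

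The polynomials obtained here have high degree, and we do not propose the CF step as a practical replacement for FD-DFD. Two questions remain open: whether the factor $d^{\mathcal O(r)}$ in Theorem \ref{thm:eval} can be reduced to $d^{\mathcal O(1)}$, and whether hidden planes remain hard when $\kappa$ is bounded independently of $d$.

\end{document}
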